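# How Many Control Variables Can Outcome-Blind Weighting Handle? A Sharp Threshold for Difference-in-Differences with a Sparse Logistic Propensity Score and Gaussian Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadie's semiparametric difference-in-differences (DID) estimator weights the outcomes by a function of an estimated propensity score. With few control variables, undersmoothing makes it $\sqrt N$-consistent. With many, the usual remedy is to add an outcome regression. This paper asks whether a better first stage could make that addition unnecessary. I consider $p$ Gaussian controls with an unknown, well-conditioned covariance matrix, and outcomes with bounded fourth moments. The propensity score is logistic with $s$ nonzero coefficients, where $s\to\infty$ and $s\log(Np)=o(\sqrt N)$. In this model, weights computed without the outcomes can be uniformly $\sqrt N$-consistent if and only if $\limsup p/N<1$. Below the threshold, Abadie's formula works with a new first stage. When $p/N\to\infty$, all such weights have worst-case squared error at least $s^{1-o(1)}/N$. When the covariance matrix is known to be the identity, the optimal squared error has exact order $\{1+s\log(1+p/(sN))\}/N$, even if the trend is sparse and linear.

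## 1 Introduction

DID designs often rest on a parallel trend assumption that is credible only after conditioning on control variables. For such designs, Abadie (2005) proposed to reweight the untreated observations by the estimated odds of treatment. His estimator needs no model for the outcome. The weights can be fixed before any outcome is seen, as Rubin (2008) recommends, and one set of weights serves every outcome in a study.

Chang (2018) discusses two difficulties with this estimator. With a kernel first stage, it is $\sqrt N$-consistent only after undersmoothing. With a Logit Lasso first stage and many controls, it inherits the regularization bias. He resolves both by adding an outcome regression, which makes the score Neyman orthogonal (Chernozhukov et al., 2018).

The first difficulty can thus be cured inside the first stage. It is natural to ask whether the second can as well. One could lower the penalty, debias the Lasso, or balance the controls directly. A nonzero Gateaux derivative rules out none of these, since the derivative is also nonzero in the kernel case.

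I answer this question for all estimators $\sum_i\omega_i\{Y_i(1)-Y_i(0)\}$ whose weights do not depend on the outcomes. The model has $p$ Gaussian controls, a logistic propensity score with $s=o(\sqrt N/\log(Np))$ nonzero coefficients, and outcomes with bounded fourth moments.

The first contribution is a first stage that makes Abadie's formula uniformly $\sqrt N$-consistent whenever $\limsup p/N<1$. The controls may outnumber the untreated observations. If $p/N\to0$ and the untreated trend is linear, the estimator has the same influence function as Chang's, although it fits no outcome regression.

The second and main contribution is that this range cannot be enlarged when the covariance matrix is unknown. Let $s\to\infty$, however slowly. If $\limsup p/N\ge1$, no outcome-blind weights are uniformly $\sqrt N$-consistent, even for linear trends and constant treatment effects. If $p\ge\kappa N$ with $\kappa>1$, the squared error is inflated by at least a power of $s$, and the power tends to one as $\kappa$ grows.

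The third contribution is the exact optimal rate for independent standard normal controls. It shows that $\sqrt N$-consistency fails for $p/N\to\infty$ even when both nuisance functions depend on a single unknown control.

Weighting by an estimated propensity score is efficient in fixed dimension under regularity conditions (Hirano, Imbens and Ridder, 2003; Ertefaie, Hejazi and van der Laan, 2023). Cattaneo, Jansson and Ma (2019) study the bias that appears when $p$ is of order $\sqrt N$. Su, Mou, Ding and Wainwright (2023) correct logistic weighting for $p$ up to about $N^{2/3}$. They do not assume sparsity, so their result and my Theorem 1 are not nested. For $p\gg N$, Athey, Imbens and Wager (2018) obtain the $\sqrt N$ rate under a sparse outcome model. Wang and Shah (2020) obtain it under a sparse logistic propensity score and arbitrary regression functions. Both procedures depend nonlinearly on the outcomes, and the lower bounds below explain why.

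The question is related to the plug-in property of Bickel and Ritov (2003) and to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). The closest lower bound is that of Lu (2026). He shows that a linear functional of a dense regression vector cannot be estimated at the $\sqrt N$ rate when $p/N$ exceeds one and the covariance matrix is unknown. That obstruction applies to all estimators. The one found here arises under an arbitrarily sparse treatment equation and concerns weighting. To my knowledge, neither the threshold nor the rate in Theorem 3 has appeared before.

**Plan of the paper.** Section 2 defines the model and the class of estimators. Section 3 gives the new first stage and the results. Section 4 concludes. All proofs are in the appendix.

## 2 Semiparametric DID Estimators as Weighting Estimators

Let $Y(t)$ be the outcome in period $t\in\{0,1\}$, with potential outcomes $Y^0(t)$ and $Y^1(t)$. Nobody is treated in period 0, and $D$ indicates treatment in period 1. Let $X\in\mathbb R^p$ be the controls and $q=q(X)=(1,X')'$. The parameter of interest is $\theta_0=E[Y^1(1)-Y^0(1)\mid D=1]$. Write

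$$\Delta=Y(1)-Y(0),\qquad \pi_0=P(D=1),\qquad g_0(x)=P(D=1\mid X=x),$$

$$\ell_0(x)=E[\Delta\mid X=x,D=0],\qquad \rho_0=\frac{D-g_0(X)}{1-g_0(X)}.$$

Let $\Lambda$ be the logistic distribution function and $\|\cdot\|_{P,r}$ the $L^r$ norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Fix a constant $C_0\ge5$.

**Assumption 2.1.** $E[Y^0(1)-Y^0(0)\mid X,D]$ does not depend on $D$.

**Assumption 2.2.** (a) $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. (b) $g_0(X)=\Lambda(q'\gamma_0)$, where $\|\gamma_0\|\le C_0$ and $\gamma_0$ has at most $s$ nonzero entries. (c) $\|Y(t)\|_{P,4}\le C_0$ for $t=0,1$.

**Assumption 2.3.** The integers $p=p_N$ and $s=s_N$ satisfy $1\le s\le p$ and $s\log(Np)=o(\sqrt N)$.

Assumption 2.3 is maintained throughout. It makes Logit Lasso converge faster than $N^{-1/4}$, which is the rate that Chang (2018) requires. Let $\mathcal P_N$ be the set of laws that satisfy Assumptions 2.1 and 2.2.

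*Case 1: Repeated outcomes.* The data are $N$ independent copies of $(Y(0),Y(1),D,X)$. Abadie (2005) shows that

$$\theta_0=E[\rho_0\Delta]/\pi_0.\tag{2.1}$$

**Definition.** A *weighting estimator* has the form $\hat\theta=\sum_{i=1}^N\omega_i\Delta_i$. Here $\omega\in\mathbb R^N$ is any measurable function of $(X_i,D_i)_{i\le N}$ and of an independent randomization. The estimator *attains the rate* $r_N$ on a model if $\hat\theta-\theta_0=O_P(r_N)$ along every sequence of laws in that model.

The weights may have any sign. The class contains the sample analogue of (2.1) with any first stage trained and tuned on $(X_i,D_i)_{i\le N}$. It also contains matching, balancing weights (Zubizarreta, 2015), calibrated propensity scores (Tan, 2020) and least squares adjustment. It does not contain Chang's estimator with a Lasso or random forest estimate of $\ell_0$.

*Case 2: Repeated cross sections.* The data are $N$ independent copies of $(Y,T,D,X)$, where $Y=Y(T)$. The period $T$ is independent of the other variables, and $P(T=1)\in(0,1)$ is fixed. A weighting estimator now has the form $\sum_i\omega_iY_i$, and $\omega$ may also depend on $(T_i)_{i\le N}$. I work with Case 1 until Section 3.2.4.

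The lower bounds use two submodels. The first, $\mathcal L_N$, consists of the laws in $\mathcal P_N$ for which $\Sigma$ has eigenvalues in $[1/2,2]$ and

$$Y(0)=0,\qquad Y^0(1)=\alpha+X'\beta+\varepsilon,\qquad Y^1(1)=Y^0(1)+\theta_0.\tag{2.2}$$

Here $\alpha,\theta_0\in\{0,1\}$, $\|\beta\|\le1$, and $\varepsilon\sim N(0,1)$ is independent of $(X,D)$. The second, $\mathcal S_N\subset\mathcal L_N$, also requires that $\Sigma=I$ and that $\beta$ have at most $s$ nonzero entries. A lower bound on either submodel applies to every larger model, Gaussian or not.

## 3 The New First Stage and the Limits of Weighting

### 3.1 The Main Algorithm

Suppose that $\limsup p/N<1$, and fix an integer $K$ with $\limsup p/N<1-2/K$.

**Algorithm 1**

1. Split the sample into folds $I_1,\dots,I_K$ of size $n=N/K$, taken to be an integer for simplicity. Put $I_{K+1}=I_1$. Let $J_k$ be the complement of $I_k\cup I_{k+1}$.

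2. For each $k$, compute the Logit Lasso estimator
$$\hat\gamma_k\in\arg\min_\gamma\ \frac1n\sum_{i\in I_{k+1}}\{\log(1+e^{q_i'\gamma})-D_iq_i'\gamma\}+\lambda\|\gamma\|_1 .$$
The penalty is $\lambda=c_\lambda\sqrt{\log(Np)/n}$, where $c_\lambda$ is a large enough constant depending on $C_0$.

3. Put $\hat\rho_{jk}=D_j-(1-D_j)e^{q_j'\hat\gamma_k}$ and $A_k=\sum_{j\in J_k}\Lambda(q_j'\hat\gamma_k)q_jq_j'$. Estimate the odds of treatment by
$$\hat w_k(x)=e^{q(x)'\hat\gamma_k}\prod_{j\in J_k}\bigl\{1+q(x)'A_k^{-1}q_j\,\hat\rho_{jk}\bigr\}.\tag{3.1}$$

4. With $\hat\pi=N^{-1}\sum_iD_i$, compute
$$\tilde\theta=\frac1{N\hat\pi}\sum_{k=1}^K\sum_{i\in I_k}\{D_i-(1-D_i)\hat w_k(X_i)\}\Delta_i .$$

This is the cross-fitted analogue of (2.1) with the propensity score $\tilde g_k=\hat w_k/(1+\hat w_k)$.

The linear term of the product in (3.1) is a one-step correction of the Lasso, as in van de Geer et al. (2014), applied to the calibration equations used by Tan (2020). Adding that correction to $\hat\gamma_k$ would put its noise inside the exponential, which creates a bias of order $p/N$. The product avoids this, because its factors are independent given the controls and $\hat\gamma_k$. Estimating an exponential by a product of independent factors is a classical Monte Carlo device. The use of separate folds for separate ingredients follows Newey and Robins (2018).

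### 3.2 Theoretical Properties

#### 3.2.1 Fewer Controls than Observations

Let $\ell^*(x)=q(x)'E[g_0qq']^{-1}E[g_0\ell_0q]$. This is the linear projection of the untreated trend on the controls in the treated population.

**Theorem 1.** *Suppose that $\limsup p/N<1$. Along every sequence of laws in $\mathcal P_N$:*

*(a) $\tilde\theta-\theta_0=O_P(N^{-1/2})$. With probability tending to one, $\tilde g_k(X_i)\in(0,1)$ for all $k$ and all $i\in I_k$.*

*(b) If $p/N\to0$, then*
$$\sqrt N(\tilde\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\frac{\rho_{0i}\{\Delta_i-\ell^*(X_i)\}-D_i\theta_0}{\pi_0}+o_P(1).$$
*If also the variance $V_N$ of the summands is bounded away from zero, then $\sqrt{N/V_N}(\tilde\theta-\theta_0)\to N(0,1)$ in distribution.*

No smoothness or sparsity of $\ell_0$ is needed. When $\ell_0$ is linear, $\ell^*=\ell_0$. The influence function in (b) is then that of Chang (2018, Theorem 1), which is the efficient influence function of Sant'Anna and Zhao (2020, Proposition 1).

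#### 3.2.2 The Threshold

**Theorem 2.** *Suppose that $s\to\infty$.*

*(a) Let $p/N\to\kappa\in(0,1)$, and let a weighting estimator attain the rate $N^{-1/2}$ on $\mathcal L_N$. Then along some sequence of laws in $\mathcal L_N$ with $g_0\equiv1/2$ and $\Delta=\varepsilon$,*
$$N\|\omega\|^2\ge\frac4{1-\kappa}-o_P(1).$$

*(b) If $\limsup p/N\ge1$, no weighting estimator attains the rate $N^{-1/2}$ on $\mathcal L_N$.*

*(c) There are numbers $a(\kappa)\in(0,1)$ for $\kappa>1$, with $a(\kappa)\to1$ as $\kappa\to\infty$, that have the following property. If $p\ge\kappa N$, no weighting estimator attains the rate $\sqrt{s^{a(\kappa)}/N}$ on $\mathcal L_N$.*

**Corollary 1.** *If $s\to\infty$, some weighting estimator attains the rate $N^{-1/2}$ on $\mathcal P_N$ if and only if $\limsup p/N<1$.*

In part (a), $N\|\omega\|^2$ is the variance of $\sqrt N\hat\theta$ given the weights, and the efficiency bound is 4. Hence the condition $p/N\to0$ in Theorem 1(b) cannot be removed by another choice of weights. Poor overlap plays no part in these bounds. In the laws used to prove them, all $N$ propensity scores converge to $1/2$ uniformly.

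The threshold has a geometric source. Let $\mathbf X$ be the $N\times p$ matrix of controls and $d=(2D_1-1,\dots,2D_N-1)'$. Consistency requires $\omega'd\approx2$. The proof shows that protection against weak confounders at unknown positions makes $\omega$ nearly orthogonal to $(\mathbf X\mathbf X'/p)^kd$ for every $k\ge1$. The weights can therefore use only the part of $d$ that lies outside the span of the controls. When $p$ reaches $N$, that part vanishes.

#### 3.2.3 Known Covariance and Sparse Trends

Theorem 2 uses an unknown covariance matrix and trends that are linear but not sparse. The next result removes both features. Define

$$r_N^*=\sqrt{\frac{1+s\log\{1+p/(sN)\}}{N}} .$$

**Theorem 3.** *(a) No weighting estimator satisfies $\hat\theta-\theta_0=o_P(r_N^*)$ along every sequence of laws in $\mathcal S_N$.*

*(b) If $\Sigma$ is known, some weighting estimator, with weights of unrestricted sign, attains the rate $r_N^*$ on the laws in $\mathcal P_N$ with that $\Sigma$.*

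*(c) Abadie's estimator, with the uncorrected Logit Lasso fitted on a separate fold, attains the rate $\sqrt{s\log(Np)/N}$ on $\mathcal P_N$. If $p\ge(sN)^{1+\epsilon}$ for a fixed $\epsilon>0$, this rate is of order $r_N^*$ and hence optimal among weighting estimators.*

For $\Sigma=I$, then, the $\sqrt N$ rate is attainable by weighting exactly when $p=O(N)$. This holds even for $s=1$. On $\mathcal S_N$ both nuisance functions are sparse, which is the setting for which the orthogonal score was designed. Part (c) shows that when $p\ge(sN)^{1+\epsilon}$, no undersmoothing, debiasing or balancing improves the order of the error of Abadie's estimator.

#### 3.2.4 Repeated Cross Sections

**Corollary 2.** *Theorem 1(a), Theorem 2(b)–(c), Corollary 1 and Theorem 3 hold in Case 2, with $N$ the pooled sample size. In the upper bounds, $\Delta_i$ is replaced by $\{T_i/\bar T-(1-T_i)/(1-\bar T)\}Y_i$, where $\bar T=N^{-1}\sum_iT_i$.*

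## 4 Conclusion

This paper has studied Gaussian controls with unknown covariance and a sparse logistic propensity score with a growing number of relevant controls. In that model, a better first stage makes Abadie's estimator uniformly $\sqrt N$-consistent exactly when $p/N$ stays bounded away from one from below. Beyond that point, no outcome-blind weights do so. I have not determined the best exponent in Theorem 2(c), or the limit distribution of $\tilde\theta$ when $p/N$ has a positive limit.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the law. I write $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_j$ for the coordinate vectors, and "w.h.p." for "with probability tending to one". A stochastic order that holds along every sequence of laws holds uniformly, and therefore also under any mixture of those laws.

I use four standard facts. In the first two, $G$ is an $a\times b$ matrix of independent standard normal variables.

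**(F1)** If $a\ge b$, all singular values of $G$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** For $B\succeq0$, $E\|GB^{1/2}\|\le\sqrt{\operatorname{tr}B}+\sqrt{a\|B\|}$. If $a\ge b+4$ and $t\ge1$, then
$$P\Bigl(\|(G'G)^{-1}\|^{1/2}\ge \frac{te\sqrt a}{a-b+1}\Bigr)\le t^{-(a-b)}$$
(Halko, Martinsson and Tropp, 2011, Propositions 10.1 and 10.4).

**(F3)** If a density $e^{-V}$ on an open convex set has $\nabla^2V\succeq vI$ with $v>0$, then $\operatorname{Var}f\le v^{-1}E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

**(F4)** Under Assumption 2.2(a), let $\tilde q$ be an independent copy of $q$. Then $\|q'v\|_{P,r}\le C_r\|v\|$ and $\|q'M\tilde q\|_{P,r}\le C_r\|M\|_F$. For $M\succeq0$, $\|q'Mq\|_{P,r}\le C_r\operatorname{tr}M$, and $Ee^{q'Mq}\le e^{C\operatorname{tr}M}$ if $\|M\|\le c$. For bounded $\|v\|$, every moment of $e^{|q'v|}$ is bounded, and $E[\Lambda'(q'v)qq']\succeq cI$. The last bound follows by discarding the event that $|q'v|$ exceeds a large constant.

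### Auxiliary Lemmas

**Lemma A.1.** *The Logit Lasso in Algorithm 1 satisfies $\|\hat\gamma-\gamma_0\|\le C\sqrt{s\log(Np)/N}=o(N^{-1/4})$ w.h.p.*

*Proof.* The argument is standard. Put $L=\log(Np)$. Sub-Gaussian and Bernstein bounds give the following w.h.p.:

- the gradient of the loss at $\gamma_0$ has sup norm at most $\lambda/2$;
- $\max_{i,j}|q_{ij}|\le C\sqrt L$;
- the Hessian at $\gamma_0$ is within $C\sqrt{L/n}$ of its mean in every entry.

Let $v$ be $\hat\gamma-\gamma_0$, shrunk if necessary to have norm $C'\sqrt s\lambda$. By convexity, the penalized loss at $\gamma_0+v$ is at most its value at $\gamma_0$. Let $\mathcal R\ge0$ be the remainder of the first-order expansion of the loss, and $S_0$ the support of $\gamma_0$. Then
$$\mathcal R\le\tfrac32\lambda\|v_{S_0}\|_1-\tfrac12\lambda\|v_{S_0^c}\|_1 .$$
Hence $\|v\|_1\le4\sqrt s\|v\|$ and $\max_i|q_i'v|=O(sL/\sqrt n)=o(1)$. The Hessian bound and (F4) now give $\mathcal R\ge c\|v\|^2$, so $\|v\|\le3\sqrt s\lambda/(2c)$. If $C'>3/(2c)$, no shrinking took place. ∎

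**Lemma A.2.** *Let $\gamma$ be nonrandom with bounded norm, and let $p\le(1-4\eta)m$ for a fixed $\eta>0$. Put $A_{-j}=\sum_{i\le m,\,i\ne j}\Lambda(q_i'\gamma)q_iq_i'$. As $m\to\infty$, w.h.p. $A_{-j}\succeq cmI$ for all $j\le m$.*

*Proof.* Take $\epsilon\le\eta$ and a set $\mathcal T$ of $\lceil(1-\epsilon)m\rceil$ indices. Let $\bar X$ be the mean of the controls in $\mathcal T$. Then
$$\sum_{i\in\mathcal T}(v_0+X_i'v)^2=|\mathcal T|(v_0+\bar X'v)^2+v'Wv,$$
where $W$ is Wishart with $|\mathcal T|-1$ degrees of freedom. By (F1), $W\succeq cmI$ and $\|\bar X\|\le C$, except with probability $Ce^{-c'm}$. These constants do not depend on $\epsilon$. On that event $\sum_{\mathcal T}q_iq_i'\succeq c''mI$.

For small $\epsilon$ there are at most $e^{c'm/2}$ such sets, so w.h.p. the bound holds for all of them. For a small enough constant $c_1$, w.h.p. fewer than $\epsilon m/2$ indices have $\Lambda(q_i'\gamma)<c_1$. Choose $\mathcal T$ to avoid these indices and $j$. ∎

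Let $P_{\Sigma,\gamma}$ be the law of $(\mathbf X,d)$ when $X\sim N(0,\Sigma)$ and $g_0(x)=\Lambda(x'\gamma)$. The randomization used by $\omega$ is counted as part of the data.

**Lemma A.3.** *Suppose that a weighting estimator has error $O_P(r_N)$ along every sequence in $\mathcal L_N$. Then $\|\omega\|$, $\omega'd-2$ and $\omega'\mathbf X\beta$ are $O_P(r_N)$ along every such sequence. The same holds with $\mathcal S_N$ in place of $\mathcal L_N$, and with $o_P$ in place of $O_P$.*

*Proof.* Under (2.2) the error is
$$\theta_0\Bigl(\sum_i\omega_iD_i-1\Bigr)+\alpha\sum_i\omega_i+\omega'\mathbf X\beta+\omega'\varepsilon .$$
The joint law of $(\omega,\mathbf X,d,\varepsilon)$ does not depend on $(\theta_0,\alpha,\beta)$. Setting these parameters to zero, and then changing one at a time, bounds each of the four terms. Finally, $\omega'\varepsilon$ is distributed as $\|\omega\|$ times an independent standard normal variable. ∎

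**Lemma A.4.** *Let $\gamma=2t\zeta/\sqrt N$ with $\zeta\in\mathbb R^p$, and let $\|\Sigma\|\le2$. Let $Q_{\Sigma,\gamma}$ be the law under which the pairs $(X_i,d_i)$ are independent, $d_i$ is a fair sign, and $X_i\mid d_i\sim N(d_i\Sigma\gamma/2,\Sigma)$. Put $U=\mathbf X'd/\sqrt N$. Then $U\sim N(t\Sigma\zeta,\Sigma)$ under $Q_{\Sigma,\gamma}$, and*
$$\frac{dQ_{\Sigma,\gamma}}{dP_{\Sigma,0}}=\exp(t\zeta'U-t^2\zeta'\Sigma\zeta/2).$$
*If $t^2\|\zeta\|^2=o(\sqrt N)$, the total variation distance between $Q_{\Sigma,\gamma}$ and $P_{\Sigma,\gamma}$ tends to zero.*

*Proof.* The first two claims are direct calculations. For one observation, $dQ_{\Sigma,\gamma}/dP_{\Sigma,\gamma}=\cosh(x'\gamma/2)e^{-\gamma'\Sigma\gamma/8}$. Its second moment is $\cosh(\gamma'\Sigma\gamma/4)=1+o(1/N)$. The chi-squared divergence between the samples therefore tends to zero. ∎

### Proof of Theorem 1

Fix $k$ and drop it from the notation. Condition on $I_{k+1}$ and on the event of Lemma A.1. Then $\delta=\gamma_0-\hat\gamma$ is nonrandom and $\|\delta\|^2=o(N^{-1/2})$. All bounds below are uniform on this event.

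Let $m=|J|$ and $\mathcal X=(X_j)_{j\in J}$. Sums over $j$ run over $J$, and integrals are with respect to the law of $X$. Define
$$u=q'\delta,\qquad a_j=A^{-1}q_j,\qquad \mu_j=E[\hat\rho_j\mid X_j],\qquad v_j=E[\hat\rho_j^2\mid X_j],$$
$$\bar\delta=\sum_ja_j\mu_j,\qquad M=\sum_jv_ja_ja_j',\qquad h=e^{q'\hat\gamma}E[(1-D)\Delta\mid X]=g_0\ell_0e^{-u}.$$
By (F4) and Hölder's inequality, every moment of $v_j$ is bounded. So are $\|h\|_{P,3}$ and $\|g_0\ell_0\|_{P,3}$.

*Step 1 (design quantities).* I show that
$$\|\bar\delta-\delta\|+\sum_j\mu_j^2\|a_j\|^2=O_P(\|\delta\|^2),\qquad\|M\|_F=O_P(\sqrt p/N),\qquad\operatorname{tr}M=O_P(p/N).\tag{A.1}$$

Lemma A.2 gives $\|A^{-1}\|=O_P(1/N)$, and (F1) gives $\|\sum_jq_jq_j'\|=O_P(N)$. We have
$$\mu_j=g_0(X_j)(1-e^{-u_j})=\Lambda(q_j'\hat\gamma)u_j+r_j,\qquad|r_j|\le u_j^2e^{|u_j|}.$$
Hence $\bar\delta-\delta=A^{-1}\sum_jq_jr_j$. The first bound follows from $Er_j^2\le C\|\delta\|^4$ and $E[\mu_j^2\|q_j\|^2]\le Cp\|\delta\|^2$. The second follows from
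$$E\Bigl\|\sum_jv_jq_jq_j'\Bigr\|_F^2\le m^2\|E[v_jq_jq_j']\|_F^2+mE[v_j^2\|q_j\|^4]\le C(m^2p+mp^2).$$
The third follows from $\operatorname{tr}M\le\sqrt{p+1}\|M\|_F$.

*Step 2 (nonlinear terms of the product).* Write the product in (3.1) as
$$\Pi(x)=1+\sum_jq'a_j\hat\rho_j+R(x).$$
For two points $x$ and $\tilde x$, put $y_j=q'a_j\mu_j$, $\tilde y_j=\tilde q'a_j\mu_j$ and $z_j=v_j(q'a_j)(\tilde q'a_j)$. Define
$$\epsilon^2=(q'\bar\delta)^2+(\tilde q'\bar\delta)^2+\sum_j(y_j^2+\tilde y_j^2)+|q'M\tilde q|+\Bigl(\sum_jz_j^2\Bigr)^{1/2}$$
and $G(x)=\exp(|q'\bar\delta|+q'Mq/2)$. I claim that
$$\bigl|E[R(x)R(\tilde x)\mid\mathcal X]\bigr|\le C\epsilon^4G(x)G(\tilde x).\tag{A.2}$$

The $\hat\rho_j$ are independent given $\mathcal X$. The expectation in (A.2) is therefore the sum of the coefficients of $\alpha^i\tilde\alpha^l$ with $i,l\ge2$ in the polynomial
$$\Phi(\alpha,\tilde\alpha)=\prod_j(1+\alpha y_j+\tilde\alpha\tilde y_j+\alpha\tilde\alpha z_j).$$
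If $\epsilon=0$, then $\Phi\equiv1$. Suppose that $0<\epsilon\le1/2$. For complex $\xi$, $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$. Since $\sum_jy_j=q'\bar\delta$ and $\sum_jz_j=q'M\tilde q$, this gives $|\Phi|\le e^6$ when $|\alpha|=|\tilde\alpha|=1/\epsilon$. By Cauchy's estimate, the coefficient of $\alpha^i\tilde\alpha^l$ is at most $e^6\epsilon^{i+l}$ in absolute value. Summing gives (A.2).

If $\epsilon>1/2$, use $E[\Pi^2\mid\mathcal X]\le\exp(2q'\bar\delta+q'Mq)$. It implies $E[R^2\mid\mathcal X]\le4G^2$, and (A.2) follows by the Cauchy–Schwarz inequality.

Now let $x$ and $\tilde x$ be independent draws of $X$. By (F4) and (A.1), every fixed moment of $G$ is $O_P(1)$. Using also $\sum_jv_j^2\|a_j\|^4\le\|M\|_F^2$, the $L^4$ norm of $\epsilon^2$ is $O_P(\|\delta\|^2+\sqrt p/N)$. Integrate (A.2) against $|h(x)h(\tilde x)|$ and apply Hölder's and Markov's inequalities. This gives
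$$\int hR=O_P(\|\delta\|^2+\sqrt p/N).\tag{A.3}$$
When $\tilde x=x$, we have $\epsilon^2\le2(q'\bar\delta)^2+4q'Mq$. Hence (A.2) also gives
$$\bigl\|E[(\Pi-1)^2\mid\mathcal X]\bigr\|_{P,4}=O_P(\|\delta\|^2+p/N).\tag{A.4}$$

*Step 3 (the linear term).* Put $f=\int hq$, so that $\|f\|\le C$. Since $|e^{-u}(1+u)-1|\le u^2e^{|u|}$, (A.1) gives
$$\int h(1+q'\bar\delta)-\int g_0\ell_0=O(\|\delta\|^2)+f'(\bar\delta-\delta)=O_P(\|\delta\|^2).$$
With $t_j=mf'a_j$, (A.3) then yields
$$\int h\Pi-\int g_0\ell_0=\frac1m\sum_jt_j(\hat\rho_j-\mu_j)+O_P(\|\delta\|^2+\sqrt p/N).\tag{A.5}$$

By the Sherman–Morrison formula, $|t_j|\le m|f'A_{-j}^{-1}q_j|$. The matrix $A_{-j}$ is independent of $q_j$, so $E[t_j^4\,1\{A_{-j}\succeq cmI\}]\le C$. By Lemma A.2, $m^{-1}\sum_jt_j^4=O_P(1)$. Given $\mathcal X$, the average in (A.5) has mean zero and variance at most $m^{-2}\sum_jv_jt_j^2=O_P(1/N)$. Thus (A.5) is $O_P(N^{-1/2})$.

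*Step 4 (part (a)).* Put $w_0=e^{q'\gamma_0}$. On the evaluation fold,
$$\frac1n\sum_{i\in I}\{D_i-(1-D_i)\hat w(X_i)\}\Delta_i=\frac1n\sum_{i\in I}\rho_{0i}\Delta_i-\frac1n\sum_{i\in I}(1-D_i)(\hat w-w_0)(X_i)\Delta_i.\tag{A.6}$$
Given the other folds, the last average has mean equal to the left side of (A.5). Its variance is at most $n^{-1}\int(\hat w-w_0)^2E[\Delta^2\mid X]$. By (A.4), this is $O_P(\{\|\delta\|^2+p/N\}/N)$. Since $\pi_0\ge c$ and $\hat\pi-\pi_0=O_P(N^{-1/2})$, the rate follows from (2.1).

Given the other folds, the expectation of $\sum_{i\in I}\sum_j(q_i'a_j\hat\rho_j)^6$ is at most
$$Cn\sum_j\|a_j\|^6\hat\rho_j^6=O_P(p^3/N^4)=o_P(1).$$
Hence w.h.p. every factor in (3.1) is positive at every evaluation point.

*Step 5 (part (b)).* Let $p/N\to0$. The vectors $\Lambda(q_j'\hat\gamma)^{1/2}q_j$ are sub-Gaussian. Bernstein's inequality and a net of the unit sphere give $\|A/m-E[g_0qq']\|=o_P(1)$. Also $\|f-E[g_0\ell_0q]\|=O(\|\delta\|)$.

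The numbers $t_j-\ell^*(X_j)$ therefore have empirical second moment $o_P(1)$. Their empirical fourth moment is $O_P(1)$, so their third absolute moment is $o_P(1)$. By Hölder's inequality, $m^{-1}\sum_jv_j\{t_j-\ell^*(X_j)\}^2=o_P(1)$. We may thus replace $t_j$ by $\ell^*(X_j)$ in (A.5), at a cost of $o_P(N^{-1/2})$.

The variables $\ell^*(X_j)(\hat\rho_j-\mu_j-\rho_{0j})$ are independent and centered, with variance $O(\|\delta\|^2)$. So the last average in (A.6) equals
$$\frac1m\sum_{j\in J_k}\ell^*(X_j)\rho_{0j}+o_P(N^{-1/2}).$$
Each observation belongs to exactly $K-2$ of the sets $J_k$. Averaging over $k$ and dividing by $\hat\pi$ gives the expansion. The summands have bounded third absolute moments, so Lyapunov's theorem applies. ∎

### Proof of Theorem 2

Passing to a subsequence in part (b), assume that $p\ge c_0N$ for a constant $c_0>0$. In part (c) take $c_0=1$. Assumption 2.3 gives $s^2/p\to0$. Suppose that a weighting estimator attains the rate $\sqrt{H/N}$ on $\mathcal L_N$, where $1\le H\le s$.

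Step 1 uses a sparse mixture of the kind familiar from signal detection (Ingster, Tsybakov and Verzelen, 2010). Step 2 iterates an integration by parts in the style of Haff (1979). Polynomial approximation of an inverse covariance matrix, which underlies Step 3, appears in Kong and Valiant (2018).

*Step 1 (weak confounders force orthogonality).* Fix $\eta\in(0,1/2)$. I show that, under $P_{\Sigma,0}$,
$$p^{-1}\omega'\mathbf XF\mathbf X'd=O_P\bigl(\sqrt H\,s^{\eta-1/2}\bigr).\tag{A.7}$$
The bound is uniform over $\Sigma$ with eigenvalues in $[1/2,2]$ and over nonrandom matrices $F$ with $\|F\|\le1$.

Put $y=\sqrt NF'\mathbf X'\omega$. The left side of (A.7) is $y'U/p$. By Lemma A.3 and (F1), $\|y\|^2/p=O_P(H)$.

Let $t=ls^{-\eta}$ for a fixed positive integer $l$. Draw labels $(j_i,\sigma_i)_{i\le s}$ independently and uniformly from $\{1,\dots,p\}\times\{-1,1\}$, and put $\zeta=\sum_i\sigma_i\mathbf e_{j_i}$. Then draw the data from $Q_{\Sigma,2t\zeta/\sqrt N}$. Call the joint law $Q$. W.h.p. the $j_i$ are distinct. Lemmas A.3 and A.4, with $\beta=F\zeta/\sqrt s$, show that under $Q$
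$$y'\zeta=O_P(\sqrt{sH}).\tag{A.8}$$

Let $\bar U_j$ be $U_j$ clipped to $[-1/t,1/t]$, and put
$$Z=\frac1p\sum_j\cosh(t\bar U_j)e^{-t^2\Sigma_{jj}/2}.$$
Define a second joint law $\tilde Q$ as follows. Draw the data from $P_{\Sigma,0}$. Then draw the labels independently, giving $(j,\sigma)$ the probability
$$(2pZ)^{-1}\exp(t\sigma\bar U_j-t^2\Sigma_{jj}/2).$$
I claim that $Q$ and $\tilde Q$ are close in total variation.

Put $\xi_i=\sum_{i'\ne i}\sigma_{i'}\Sigma_{j_ij_{i'}}$. On the event $\max_i|U_{j_i}|\le1/t$, Lemma A.4 gives
$$\frac{dQ}{d\tilde Q}=Z^s\exp\Bigl(-\frac{t^2}2\sum_i\sigma_i\xi_i\Bigr).$$
Under $Q$, both $E\sum_i\xi_i^2$ and $E(\sum_i\sigma_i\xi_i)^2$ are at most $2s^2\|\Sigma\|_F^2/p^2\le8s^2/p$, which tends to zero. Given the labels, $U_{j_i}$ is normal with mean $t(\sigma_i\Sigma_{j_ij_i}+\xi_i)$ and variance at most 2. Since $se^{-c/t^2}\to0$, the event holds w.h.p.

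Given the labels, the $j$th term of $Z$ has mean at most
$$\min\{\cosh(t^2(\Sigma\zeta)_j),\cosh1\}\le1+t^4(\Sigma\zeta)_j^2 .$$
By (F3), the conditional variance of $Z$ is at most $C/p$. Thus $s(Z-1)_+=O_P(s^2/p+s/\sqrt p)=o_P(1)$. It follows that $dQ/d\tilde Q\le1+o_P(1)$ under $Q$. The total variation distance, which equals $E_Q(1-d\tilde Q/dQ)_+$, tends to zero. Hence (A.8) also holds under $\tilde Q$.

Under $\tilde Q$, $Z$ is bounded above and below, and each label has probability at most $C/p$. Given the data, $y'\zeta$ is a sum of $s$ independent terms. Each has second moment at most $C\|y\|^2/p$ and mean
$$\frac1{pZ}\sum_jy_j\sinh(t\bar U_j)e^{-t^2\Sigma_{jj}/2}.$$
By Chebyshev's inequality and (A.8), this mean is $O_P(\sqrt{H/s})$. By the Cauchy–Schwarz inequality, removing the clipping inside the sum changes it by $O_P(\sqrt He^{-c/t^2})$. So under $P_{\Sigma,0}$,
$$\Psi(t):=\frac1p\sum_jy_j\sinh(tU_j)e^{-t^2\Sigma_{jj}/2}=O_P(\sqrt{H/s}).$$

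It remains to extract the term linear in $t$. Fix an integer $L$ with $(2L+1)\eta\ge1/2$. Choose $b_1,\dots,b_L$ to solve the Vandermonde system $\sum_lb_ll=1$ and $\sum_lb_ll^{2i+1}=0$ for $1\le i<L$. The function $t\mapsto\sinh(tU_j)e^{-t^2\Sigma_{jj}/2}$ is odd. On $[-1,1]$ its derivative of order $2L+1$ is bounded by $Ce^{2|U_j|}$. With $t_0=s^{-\eta}$, Taylor's theorem and the Cauchy–Schwarz inequality give
$$t_0\,y'U/p=\sum_{l=1}^Lb_l\Psi(lt_0)+O_P(\sqrt H\,t_0^{2L+1})=O_P(\sqrt{H/s}).$$
This proves (A.7).

*Step 2 (powers of the sample covariance as posterior means).* Give $\Omega=\Sigma^{-1}$ the prior density proportional to
$$\det(\Omega-I/2)^p\det(2I-\Omega)^p\qquad\text{on }\ \{I/2\prec\Omega\prec2I\},$$
and draw the data from $P_{\Sigma,0}$. The posterior density is proportional to the prior density times $\det(\Omega)^{N/2}\exp\{-\operatorname{tr}(\Omega\mathbf X'\mathbf X)/2\}$. It depends on the data only through $\mathbf X$.

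Put $R_z=(\Omega-zI)^{-1}$ for $z\in\{0,1/2,2\}$, and $\bar R=\max(1,\max_z\|R_z\|)$. The second derivative of $-p\log\det(\Omega-I/2)$ in a symmetric direction $B$ is $p\operatorname{tr}(R_{1/2}BR_{1/2}B)\ge(4p/9)\|B\|_F^2$. The other terms of the negative log density are convex. So (F3) applies to both the prior and the posterior, with $v=4p/9$.

Under the prior, $\frac23(\Omega-I/2)$ has a matrix beta law. It can be written as $(\Gamma')^{-1}V_1\Gamma^{-1}$, where $V_1,V_2$ are independent standard Wishart matrices with $3p+1$ degrees of freedom and $\Gamma'\Gamma$ is the Cholesky factorization of $V_1+V_2$ (Muirhead, 1982, Theorem 3.3.1). Hence $\bar R\le2+\|V_1+V_2\|\max_i\|V_i^{-1}\|$. By (F1) and (F2),
$$E\bar R^r\le C^r\qquad\text{for }1\le r\le p/4.\tag{A.9}$$

Call a product of the matrices $R_z$ a *word*. Words are symmetric and commute. Write $\tau=p^{-1}\operatorname{tr}$. A *monomial* is an expression $\tau(W_1)\cdots\tau(W_r)W_0$ in which each $W_i$ is a word. Its degree is the total number of letters.

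Let $\partial_{ij}$ be the derivative with respect to $\Omega$ in the direction $B_{ij}=(\mathbf e_i\mathbf e_j'+\mathbf e_j\mathbf e_i')/2$. For a matrix function $F$, put $(\mathcal DF)_{il}=\sum_j\partial_{ij}F_{jl}$ and
$$\mathcal AF=\Bigl(2R_{1/2}+2R_2+\frac NpR_0\Bigr)F+\frac2p\mathcal DF .$$
Let $F$ be a linear combination of monomials of degree less than $p$. By Cramer's rule, $F$ times the posterior density extends smoothly to the boundary and vanishes there. The matrix of derivatives $\partial_{ij}$ of the log posterior density is $pR_{1/2}+pR_2+\frac N2R_0-\frac12\mathbf X'\mathbf X$. Integration by parts therefore gives
$$E[\mathcal AF\mid\mathbf X]=p^{-1}\mathbf X'\mathbf X\,E[F\mid\mathbf X].\tag{A.10}$$

Since $\partial_{ij}R_z=-R_zB_{ij}R_z$, the operator $\frac2p\mathcal D$ acts on a monomial letter by letter:

- A letter $R$ of $W_0=W_aRW_b$ contributes the term in which $W_0$ is replaced by $-\tau(W_aR)RW_b-p^{-1}RW_0$.
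- A letter $R$ of $W_i$, $i\ge1$, contributes the term in which $\tau(W_i)W_0$ is replaced by $-2p^{-2}RW_iW_0$.

Thus $\mathcal A$ raises the degree by one. Give a monomial the weight $2^{|W_0|}$, where $|W_0|$ is the length of $W_0$. Define the size of a linear combination as the weighted sum of its absolute coefficients. On monomials of degree at most $k$, the operator $\mathcal A$ multiplies the size by at most
$$2(4+N/p)+2+2k/p+k2^{k+2}/p^2 .$$
When $2^k\le p$, this is bounded by a constant that depends only on $c_0$.

Take a nonrandom $b\ge1/2$ and an integer $k\ge1$ with $2^k\le p$. Define
$$F_k=b^{-1}\sum_{i=0}^{k-1}(1-\mathcal A/b)^iI,\qquad S=p^{-1}\mathbf X\mathbf X'.$$
The size of $F_k$ is at most $C^k$. So $F_k$, and its derivative in any direction of unit Frobenius norm, have operator norm at most $C^k\bar R^k$. By (A.10),
$$p^{-1}\mathbf X\,E[F_k\mid\mathbf X]\,\mathbf X'=I-(I-S/b)^k.\tag{A.11}$$

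*Step 3 (the main identity).* Put $\Theta=p^{-1}\omega'\mathbf XF_k\mathbf X'd$. Given $\Omega$, the matrix $F_k$ is nonrandom. So (A.7) and (A.9) give $\Theta=O_P(C_1^k\sqrt Hs^{\eta-1/2})$, where $C_1\ge2$ depends only on $c_0$.

By (F3), the variance of $\Theta$ given the data is at most
$$Cp^{-1}N\|\omega\|^2\|S\|^2\,C^{2k}E[\bar R^{2k}\mid\mathbf X].$$
After enlarging $C_1$, it follows that $\Theta$ differs from its posterior mean by $O_P(C_1^k\sqrt{H/p})$. By (A.11), that mean is $\omega'd-\omega'(I-S/b)^kd$. Lemma A.3 now gives
$$2+o_P(1)=\omega'(I-S/b)^kd+O_P\bigl(C_1^k\sqrt H\,s^{\eta-1/2}\bigr).\tag{A.12}$$

*Step 4 (parts (a) and (b)).* We may assume that $p/N\to\kappa\in(0,\infty]$, with $\kappa\ge1$ in part (b). Take $H=1$, $\eta=1/4$ and $b=3(1+c_0^{-1/2})^2$. Let $k\to\infty$ so slowly that $C_1^k\le s^{1/8}$. By (F1), $0\preceq S\preceq bI$ w.h.p.

Fix $\epsilon>0$. By (F1), the leading principal submatrix of $S$ of order $\lfloor(1-\epsilon)\min(p,N)\rfloor$ has smallest eigenvalue at least $c_\epsilon>0$ w.h.p. By interlacing, $S$ has at least that many eigenvalues of size $c_\epsilon$ or more. Since $\epsilon$ is arbitrary,
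$$N^{-1}\operatorname{tr}(I-S/b)^{2k}\le(1-\kappa)_++o_P(1).$$

The entries of $d$ are independent signs, independent of $S$. Hence $N^{-1}\|(I-S/b)^kd\|^2$ differs from this normalized trace by $O_P(N^{-1/2})$. Apply the Cauchy–Schwarz inequality to (A.12), and use $N\|\omega\|^2=O_P(1)$. This gives
$$4\le(1-\kappa)_+N\|\omega\|^2+o_P(1).$$
For $\kappa\ge1$ this is a contradiction, which proves (b).

For $\kappa<1$, there is a sequence $\epsilon_N\to0$ such that the event $N\|\omega\|^2<4/(1-\kappa)-\epsilon_N$ has probability at most $\epsilon_N$ under the mixture. The same bound must hold under $P_{\Sigma_N,0}$ for some $\Sigma_N$ in the support of the prior. This proves (a).

*Step 5 (part (c)).* Let $p\ge\kappa N$ with $\kappa>1$. Taking $b=12$, (F1) gives $\|I-S/b\|\le\varrho$ w.h.p., for a constant $\varrho=\varrho(\kappa)\in(0,1)$.

For large $\kappa$ there is a better choice. Given $\Sigma$ and a unit vector $v$, the form $v'Sv$ is an average of $p$ independent chi-squared variables weighted by the eigenvalues of $\Sigma$. Bernstein's inequality and a net of $9^N$ points give $\|S-\tau(\Sigma)I\|\le C\kappa^{-1/2}$ w.h.p. By (F3), $\tau(\Sigma)-E\tau(\Sigma)=o_P(1)$. So with $b=E\tau(\Sigma)\ge1/2$ we may take $\varrho(\kappa)=C'\kappa^{-1/2}$.

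Define
$$a^*=\frac{\log(1/\varrho)}{\log(C_1/\varrho)},\qquad a(\kappa)=(a^*)^2,\qquad k=\Bigl\lfloor\frac{(1/2-\eta)\log s}{\log(C_1/\varrho)}\Bigr\rfloor .$$
Then $0<a(\kappa)<a^*<1$, and $a(\kappa)\to1$ as $\kappa\to\infty$. Also $2^k\le s\le p$ and
$$C_1^ks^{\eta-1/2}\le\varrho^k\le\varrho^{-1}s^{-(1/2-\eta)a^*}.$$
With $H=s^{a(\kappa)}$, the right side of (A.12) is $O_P(\sqrt H\varrho^k)$. This tends to zero when $\eta$ is small enough, which is a contradiction. ∎

### Proof of Theorem 3

Put $\kappa=p/N$ and $H=1+s\log(1+\kappa/s)$, so that $r_N^*=\sqrt{H/N}\to0$.

**Part (a).** Suppose that such an estimator exists. By Lemma A.3,
$$2+o_P(1)=\omega'd\le\sqrt N\|\omega\|=o_P(\sqrt H).$$
So $H\to\infty$. Since $H\le1+\kappa$, also $\kappa\to\infty$.

*Step 1 (the mixture).* Put $t^2=\log(1+\kappa/s)/100$ and $\phi=s/(2p)$. Let the $\zeta_j$ be independent, equal to $1$ and $-1$ with probability $\phi/2$ each, and zero otherwise. Draw the data from $Q_{I,2t\zeta/\sqrt N}$.

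The event $\mathcal E=\{s/4\le\|\zeta\|^2\le s\}$ has probability bounded away from zero. This follows from Chebyshev's inequality for large $s$, and from the Poisson limit for bounded $s$. On $\mathcal E$, Lemmas A.3 and A.4 apply with $\beta=\zeta/\sqrt s$. They give
$$\omega'\mathbf X\zeta=o_P(\sqrt s\,r_N^*),\qquad\|\omega\|=o_P(r_N^*),\qquad\omega'd=2+o_P(1).$$

Put $G=(I-dd'/N)\mathbf X$. Given $d$, it is the projection of a standard Gaussian matrix that is independent of $(U,\zeta)$. We have
$$\omega'\mathbf X\zeta=N^{-1/2}(\omega'd)\,\zeta'U+\omega'G\zeta,\qquad \zeta'U=t\|\zeta\|^2+O_P(\sqrt s).$$
Since $st^2=(H-1)/100\to\infty$, the first term is at least $c\sqrt s\,r_N^*$ w.h.p. on $\mathcal E$. We reach a contradiction once we show that
$$\omega'G\zeta=O_P(\sqrt s\,\|\omega\|).\tag{A.13}$$

*Step 2 (proof of (A.13)).* Put $u_N=t+2\sqrt{\log(s\kappa)}$ and $\bar\zeta_j=\zeta_j1\{|U_j|\le u_N\}$. By a union bound, $\bar\zeta=\zeta$ w.h.p.

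For $\kappa\ge e$, we have $\log(1+\kappa/s)\log(s\kappa)\le6\log^2\kappa$. This is immediate if $s\le\kappa^2$. Otherwise the left side is at most $1.5s^{-1/2}\log s<2$. It follows that $tu_N\le\log\kappa$.

Given the data, the $\zeta_j$ are independent, and for $\sigma=\pm1$
$$P(\zeta_j=\sigma\mid\text{data})=\frac{(\phi/2)e^{\sigma tU_j-t^2/2}}{1-\phi+\phi\cosh(tU_j)e^{-t^2/2}} .$$
The denominator is at least $1/2$, and it is the density of $U_j$ with respect to $N(0,1)$. With $\nu=E[\bar\zeta\mid U]$, we therefore have
$$E[\bar\zeta_j^2\mid U]\le2\phi e^{tu_N}\le\frac sN,\qquad E\|\nu\|^2\le2p\phi^2\sinh(t^2)\le\frac{s}{2N}.$$
The last step uses $\sinh(t^2)\le e^{t^2}-1\le\kappa/s$.

The matrix $B=E[\bar\zeta\bar\zeta'\mid U]$ thus satisfies $\|B\|\le\|\nu\|^2+s/N=O_P(s/N)$ and $\operatorname{tr}B=O_P(s)$. By (F2), $\|GB^{1/2}\|=O_P(\sqrt s)$. Finally,
$$E[(\omega'G\bar\zeta)^2\mid\text{data}]=\omega'GBG'\omega\le\|\omega\|^2\|GB^{1/2}\|^2 .$$
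This proves (A.13).

**Part (b).** Use four folds of size $n=\lfloor N/4\rfloor$. Compute the Logit Lasso $\hat\gamma$ on $I_1$. Condition on it, and define $\delta$, $h$ and $f$ as in the proof of Theorem 1. The matrix $\Gamma=\int\Lambda'(q'\hat\gamma)qq'$ can be computed because $\Sigma$ is known. For $l=2,3$, put
$$\gamma^{(l)}=\hat\gamma+\Gamma^{-1}\frac1n\sum_{i\in I_l}q_i\{D_i-\Lambda(q_i'\hat\gamma)\}.$$
By Taylor's theorem and (F4), $\gamma^{(l)}=\gamma_0+b+\xi^{(l)}$, where $\|b\|\le C\|\delta\|^2=o(N^{-1/2})$. The vectors $\xi^{(2)}$ and $\xi^{(3)}$ are independent and centered. They are sub-Gaussian with scale $C/\sqrt n$ in every unit direction.

If $p\le sN$, let $\hat S$ contain all coordinates. Otherwise let
$$\hat S=\{j:|\gamma_j^{(2)}|\ge t/\sqrt n\},\qquad t^2=C_2\log(1+\kappa/s),$$
with $C_2$ a large constant. In the second case, a zero coefficient is selected with probability at most $2sN/p$, and
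$$\sum_{j\notin\hat S}\gamma_{0j}^2\le3\Bigl\{\frac{st^2}n+\|b\|^2+\sum_{j:\gamma_{0j}\ne0}(\xi_j^{(2)})^2\Bigr\}=O_P(H/N).$$
In both cases $E|\hat S|\le C\min(p,sN)\le CNH$.

Let $\bar\gamma$ equal $\gamma^{(3)}$ on $\hat S$ and zero elsewhere. Since $\hat S$ is independent of $\xi^{(3)}$,
$$f'(\bar\gamma-\gamma_0)=O_P(r_N^*),\qquad\|\bar\gamma-\gamma_0\|^2=O_P(H).$$
Define
$$\hat w=e^{q'\hat\gamma}\{1+q'(\bar\gamma-\hat\gamma)\},\qquad\hat\theta=\frac1{n\hat\pi}\sum_{i\in I_4}\{D_i-(1-D_i)\hat w(X_i)\}\Delta_i .$$
Given the first three folds, $\hat\pi\hat\theta$ has mean $\pi_0\theta_0-f'(\bar\gamma-\gamma_0)+O(\|\delta\|^2)$. Its variance is at most $C(1+\|\bar\gamma-\hat\gamma\|^2)/n$. Hence $\hat\theta-\theta_0=O_P(r_N^*)$.

**Part (c).** The last calculation with $\bar\gamma=\hat\gamma$ does not use $\Sigma$. It gives the error $O_P(\|\delta\|+N^{-1/2})$, and Lemma A.1 gives the rate. If $p\ge(sN)^{1+\epsilon}$, then $\log\{1+p/(sN)\}$ is of the same order as $\log(Np)$. Optimality follows from part (a). ∎

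### Proofs of the Corollaries

Corollary 1 combines Theorem 1(a) with Theorem 2(b).

For Corollary 2, note that $Y_i=T_i\Delta_i$ under (2.2). A weighting estimator for repeated cross sections is then a randomized weighting estimator for repeated outcomes, with weights $\omega_iT_i$. So the lower bounds carry over.

The proofs of the upper bounds show that $\sum_i\omega_iV_i$ estimates $E[\rho_0V]/\pi_0$ at the stated rate for any variable $V$ with bounded fourth moment. Apply this to $V=TY$ and $V=(1-T)Y$. The result follows from $\bar T-P(T=1)=O_P(N^{-1/2})$, the independence of $T$, and (2.1). ∎
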